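\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\nX}{\mathbf X_n}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\title{Convexity of Bayesian Chance-Constrained System Design Problems without Log-Concavity}
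\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the feasible set of a joint chance constraint taken under a posterior distribution. The constraints may be any convex functions of the decision $x$ and of $\Xi x+b$, with $\Xi$ and $b$ unknown. We assume that the log-posterior has a bounded Hessian and is a Lipschitz perturbation of a strongly concave function, so the posterior may be skewed, dependent and multimodal. We prove that the feasible set is exactly convex at all confidence levels above $1-e^{-O(\kappa)}$, where $\kappa$ is a condition number of the posterior. The threshold has no other dependence on the dimensions or on the constraints, and its exponent has the optimal order. A special case is a version of Pr\'ekopa's theorem for laws that are not log-concave. We deduce convexity for standard variational Bayes approximations, and for the exact posterior of a regular parametric model in large samples.
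\end{abstract}

\section{Introduction}
Consider the problem of choosing a design $x$ from a convex set $\cX\subseteq\R^p$ so as to
\begin{align*}\tag{TP}
\text{minimize}&\quad f(x,\xi)\\
\text{s.t.}&\quad g_i(x,\xi)\le 0,\ i\in\{1,\dots,m\},
\end{align*}
when the system parameter $\xi$ is known only through data $\nX$. Given a posterior $\pi=\pi(\cdot|\nX)$ and a confidence level $\beta\in(0,1)$, \citet{JHR20} replace (TP) by
\begin{align*}\tag{BJCCP}
\text{minimize}&\quad \bbE_{\pi}[f(x,\xi)]\\
\text{s.t.}&\quad \pi\big(g_i(x,\xi)\le 0,\ i\in\{1,\dots,m\}\big)\ge\beta .
\end{align*}
They then substitute for $\pi$ a variational Bayes (VB) approximation $q^*\in\arg\min_{q\in\cQ}\mathrm{KL}(q\|\pi)$ and call the resulting program (VBJCCP). A central argument for this step is that a suitable $q^*$ can preserve the convexity of the feasible set, which sampling approximations destroy.

This raises the question of when there is any convexity to preserve. The criteria used by \citet{JHR20,JHR21} need a log-concave law, and in addition either constraints that are jointly quasi-convex in $(x,\xi)$, or symmetry and a single linear constraint. The non-conjugate posteriors that motivate VB are rarely symmetric and often not log-concave. Moreover, two linear constraints with unknown coefficients already fall outside both criteria.

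We show that at high confidence levels none of this structure is needed. For a large class of smooth posteriors, including multimodal ones, the feasible set of (BJCCP) is convex once $\log\frac1{1-\beta}$ exceeds an absolute constant times a condition number $\kappa$. This covers joint linear, second-order cone and semidefinite constraints with unknown coefficients, of any size. Two examples (see Appendix~\ref{app:ex}) show that the linear dependence on $\kappa$ cannot be improved. We also obtain the corresponding statement for (VBJCCP), and a large-sample statement in which $\kappa$ is governed by the Fisher information alone.

\section{Convexity in Bayesian Chance-Constrained System Design}
Write
\[
\cE(x):=\pi\big(g_i(x,\xi)>0\text{ for some }i\big),\qquad F_\beta:=\{x\in\cX:\cE(x)\le 1-\beta\}.
\]
If $f$ is convex in $x$, then (BJCCP) is a convex program whenever $F_\beta$ is convex. There are two obstacles to proving that it is.
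\begin{enumerate}[leftmargin=*]
\item \textit{The decision multiplies the parameter.} Pr\'ekopa's theorem gives convexity for log-concave $\pi$ and jointly quasi-convex $g_i$ \citep{Pre95}, but $\ip{\xi}{x}$ is not jointly quasi-convex. A single linear constraint is convex for $\beta>\frac12$ under Gaussian laws \citep{Kat63} and under symmetric log-concave laws \citep{LLS05}. For several rows, \citet{Pre74} treats Gaussian matrices with proportional covariance blocks. \citet{HS08} treat independent Gaussian rows for large $\beta$. Convexity for large $\beta$ is known as \emph{eventual convexity}.
\item \textit{The posterior has no special form.} The general eventual convexity theorems of \citet{vAM19} and \citet{LvAMR22} assume an elliptical law, or separable constraints and a suitable copula, together with generalized concavity conditions. Their thresholds can deteriorate with the dimension. Recent results for skewed laws concern particular parametric families, with independence or a prescribed copula \citep{ZL25,ZL26}.
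\end{enumerate}

We work in the following setting. The parameter is $\xi=(\Xi,\omega)\in\R^{d\times k}\times\R^{l}$, where $\omega$ is an optional nuisance parameter. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

\begin{assumption}\label{ass:g}
The constraints have the form $g_i(x,\xi)=h_i(x,\Xi a(x))$, where $a:\R^p\to\R^k$ is affine and each $h_i$ is lower semicontinuous and quasi-convex on $\R^p\times\R^d$.
\end{assumption}
The choice $a\equiv1$ gives the jointly quasi-convex constraints of Pr\'ekopa's theorem. The choice $a(x)=x$ gives an unknown coefficient matrix, and $a(x)=(x,1)$ makes the right-hand side unknown as well.

\begin{definition}\label{def:P}
A law with density $e^{-V}$ belongs to $\cP(\kappa)$ if there are $\alpha,L>0$ and $M\ge0$ with $(L+M^2)/\alpha\le\kappa$ such that
\begin{enumerate}[label=(\roman*)]
\item $V$ is differentiable and $\nabla V$ is $L$-Lipschitz, and
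\item $V=U+H$, where $U-\frac\alpha2|\cdot|^2$ is convex and $H$ is $M$-Lipschitz.
\end{enumerate}
\end{definition}
Comparing growth at infinity shows that $\alpha\le L$, so $\kappa\geq 1$. When $M=0$, the ratio $L/\alpha$ is the usual condition number. The posteriors of logistic and Student-$t$ regression under a Gaussian prior belong to $\cP(\kappa)$ for some finite $\kappa$. So do finite Gaussian mixtures with a common covariance, and all $C^2$ densities with bounded log-Hessian that are strongly log-concave outside a ball \citep[Lemma 2.4]{BP24}.

\subsection{Theoretical properties of (BJCCP) and (VBJCCP)}
Throughout, $\e_\kappa:=e^{-C\kappa}$ for an absolute constant $C$. Our proof gives $C=10^6$, which we have not tried to reduce. The results therefore determine the order of the threshold, but do not certify a level such as $\beta=0.95$. Proposition~\ref{prop:sharp} is proved in Appendix~\ref{app:ex} and the other results in Appendix~\ref{app:proofs}.

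\begin{theorem}\label{thm:main}
Let $\pi\in\cP(\kappa)$ and let Assumption~\ref{ass:g} hold. If $\cE(x_0)+\cE(x_1)<\e_\kappa$, then for $\lambda\in[0,1]$ and $x_\lambda=(1-\lambda)x_0+\lambda x_1$,
\[
\cE(x_\lambda)\le\max\{\cE(x_0),\cE(x_1)\}.
\]
In particular, $F_\beta$ is convex for every $\beta>1-\e_\kappa/2$. If $a\equiv1$, the maximum can be replaced by $(1-\lambda)\cE(x_0)+\lambda\cE(x_1)$.
\end{theorem}
The last assertion is a form of Pr\'ekopa's theorem without log-concavity. For instance, any two convex bodies $A_0,A_1$ of measure greater than $1-\e_\kappa/2$ satisfy the Brunn--Minkowski inequality
\[
\pi\big((1-\lambda)A_0+\lambda A_1\big)\ge(1-\lambda)\pi(A_0)+\lambda\pi(A_1).
\]
To see this, constrain $(x,\xi)$ to the convex hull of $(\{0\}\times A_0)\cup(\{1\}\times A_1)$.

The next result shows that each of the terms $L/\alpha$ and $M^2/\alpha$ must appear linearly in the exponent. It also shows that a mean-field Gaussian law does not by itself make a joint chance constraint convex at any fixed level.

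\begin{proposition}\label{prop:sharp}
For every $\kappa\ge64$ there are $\pi\in\cP(\kappa)$, two linear constraints as in Assumption~\ref{ass:g}, and $\beta>1-e^{-\kappa/32}$ such that $F_\beta$ is not convex. One can take $\pi$ to be a product of Gaussians, with $M=0$. Alternatively, one can take $L=\alpha$ and $a\equiv1$.
\end{proposition}

Theorem~\ref{thm:main} rests on the following strict concavity property of shears.

\begin{theorem}\label{thm:shear}
Let $(X,Y,W)$ have law $\pi\in\cP(\kappa)$ with $V\in C^2$, where $X,Y\in\R^d$. Let $K\subseteq\R^d$ be convex and put $F(t):=\pi(X+tY\in K)$. If $\e:=1-F(0)<\e_\kappa$, then $F''(0)\le-\e$.
\end{theorem}
The proof compares $F''(0)$ with minus the Dirichlet energy of a vector field that moves the boundary of the event. Each of the two obstacles above produces an error term. We bound the first by a dimension-free flux inequality. We absorb the second by showing that the field is much smaller than its derivative. Finally, the randomness of $Y$ forces the energy to be a large multiple of $\e$.

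The standard variational families inherit the hypothesis of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:vb}
Let $\pi\in\cP(\kappa)$ with $V\in C^2$, and let Assumption~\ref{ass:g} hold. Let $\cQ$ be the mean-field family for some partition of the coordinates, the family of all Gaussians, or the family of Gaussians with diagonal covariance. If $M=0$, the feasible set of (VBJCCP) is convex for every $\beta>1-\e_\kappa/2$. For the two Gaussian families and arbitrary $M$, it is convex for every $\beta>1-\e_{2\kappa^2}/2$.
\end{proposition}

The global constant $\kappa$ of a posterior can grow with the sample size $n$, or be infinite. Because the concavity in Theorem~\ref{thm:shear} is strict, only a local constant matters in large samples. Fix the dimensions and a data sequence, and let $\pi_n$ be the posterior, with density $e^{-V_n}$.

\begin{assumption}\label{ass:reg}
Each $V_n$ is $C^2$ and has a critical point $\xi_n$, with $\xi_n\to\xi_0$. Near $\xi_0$, $n^{-1}\nabla^2V_n$ converges uniformly to a matrix function whose value $I_0$ at $\xi_0$ is positive definite. For every $\rho>0$,
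\[
\int_{|\xi-\xi_0|>\rho}(1+|\xi|^2)\big(1+|\nabla V_n|^2+|\nabla^2V_n|\big)\,d\pi_n\to0 .
\]
\end{assumption}
In a well-specified regular model, $I_0$ is the Fisher information. By the Cauchy--Schwarz inequality, the last condition holds if the posterior mass away from $\xi_0$ decays exponentially and the second posterior moment of the integrand grows at most polynomially in $n$.

\begin{proposition}\label{prop:bvm}
Let Assumption~\ref{ass:reg} hold, let $\kappa_0$ be the condition number of $I_0$, and fix $\beta\in(1-\e_{3\kappa_0}/2,\,1)$. There is $n_0$ such that, for all $n\ge n_0$ and all convex cones $K\subseteq\R^d$, the set $\{x\in\cX:\pi_n(\Xi a(x)\in K)\ge\beta\}$ with $a(x)=(x,1)$ is convex.
\end{proposition}
The cone $K=(-\infty,0]^d$ gives joint linear constraints. The conclusion is exact convexity at finite $n$, which would not follow from a Gaussian approximation in total variation.

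\appendix
\section{Two Non-Convex Design Problems}\label{app:ex}
The following examples prove Proposition~\ref{prop:sharp}. In both, $\cX=\R$ and the function $1-\cE$ is even. We show that it has a strict local minimum at $0$ and that $\cE(0)\le e^{-\kappa/32}$. Then $F_\beta$ is not convex for $\beta$ slightly above $1-\cE(0)$.

\medskip\noindent\textbf{Unknown coefficients.} Let $\Xi\in\R^{2\times2}$ have independent centered Gaussian entries, with variance $\kappa/(\kappa+1)$ on the diagonal and $1/(\kappa+1)$ off it. Put $a(x)=(1+x,1-x)$ and $z=\sqrt\kappa/2-2$, and impose
\[
(\Xi a(x))_1\le z+bx,\qquad(\Xi a(x))_2\le z-bx .
\]
Let $\Phi$ be the standard normal distribution function. Then $1-\cE(x)=\Phi(h(x))\Phi(h(-x))$, where
\[
h(x)=\frac{z+bx}{\sqrt{1+2\rho x+x^2}},\qquad\rho=\frac{\kappa-1}{\kappa+1}.
\]
Let $\theta=\Phi'(z)/\Phi(z)\in(0,1)$ and choose $b$ so that $h'(0)=-\rho/(z+\theta)$. Since $h''(0)=-2\rho h'(0)-z(1-\rho^2)$, the second derivative of $\log(1-\cE)$ at $0$ equals
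\[
2\theta\big[h''(0)-(z+\theta)h'(0)^2\big]=2\theta\Big[\frac{\rho^2}{z+\theta}-z(1-\rho^2)\Big].
\]
This is positive because $z(z+\theta)<(z+1)^2\le(\kappa-1)^2/(4\kappa)=\rho^2/(1-\rho^2)$. Finally, $z\ge\sqrt\kappa/4$, so $\cE(0)\le2\Phi(-z)\le e^{-z^2/2}\le e^{-\kappa/32}$.

\medskip\noindent\textbf{A multimodal law.} Let $M=\sqrt{\kappa-1}$, $b=M/2-1$ and $R=M-1$. Let $\pi\propto e^{-V}$ on $\R$, where $V$ is even, $V(0)=0$, and
\[
V'(\xi)=\xi\ \text{ on }[0,b],\qquad V'(\xi)=2b-\xi\ \text{ on }[b,R],\qquad V'(\xi)=\xi-M\ \text{ on }[R,\infty).
\]
Then $V'$ is $1$-Lipschitz and $|V'(\xi)-\xi|\le M$, so $\pi\in\cP(\kappa)$ with $\alpha=L=1$. Impose $-R\le\xi-x\le R$. The second derivative of $1-\cE$ at $0$ is a positive multiple of $-V'(R)=1$. We have $V(\xi)\le\xi^2/2$ everywhere and $V(\xi)=b^2-1+(\xi-M)^2/2$ for $\xi\ge R$. Since $b\ge M/3$, it follows that $\cE(0)\le2e^{1-b^2}\le e^{-\kappa/32}$. \qed

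\section{Proofs}\label{app:proofs}
The class $\cP(\kappa)$ is invariant under isometries and dilations. In the proofs of the two theorems we therefore take $L=1$, so that $1/\alpha\le\kappa$ and $M^2/\alpha\le\kappa$. The constants $\alpha,L,M$ are then unchanged if we adjoin independent Gaussian coordinates with unit variance and any mean. They are also unchanged if we convolve $V$ with an even mollifier and renormalize, and the mollified potentials converge to $V$ uniformly.

\subsection{Proof of Theorem~\ref{thm:shear}}
In the four lemmas below, $\pi\in\cP(\kappa)$, $L=1$ and $V$ is smooth. On a convex domain $D$ we write $\|\cdot\|_1,\|\cdot\|_2$ for the norms of $L^1(D,\pi)$ and $L^2(D,\pi)$, and set
\[
\|s\|_*^2:=\|s\|_2^2+\|\nabla s\|_2^2,\qquad\delta s:=\ip{\nabla V}{s}-\dv s .
\]
If $D$ is smooth and bounded, with outer normal $\nu$, the divergence theorem reads
\begin{equation}\label{eq:ibp}
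\int_Df\,\delta s\,d\pi=\int_D\ip{\nabla f}{s}\,d\pi-\int_{\partial D}f\ip s\nu e^{-V}.
\end{equation}

The first lemma collects known facts. Part (b) is a perturbation argument in the manner of \citet{AS94}.

\begin{lemma}\label{lem:func}
For every open convex $D$ and every nonzero Lipschitz function $f$ on $D$,
\[
\text{(a)}\ \ \min_{c\in\R}\|f-c\|_2^2\le e^{6\kappa}\|\nabla f\|_2^2,\qquad
\text{(b)}\ \ \log\frac{\pi(D)\|f\|_2^2}{\|f\|_1^2}\le\kappa\Big(8\frac{\|\nabla f\|_2^2}{\|f\|_2^2}+3\Big).
\]
\end{lemma}
\begin{proof}
Theorem 1.4 of \citet{BP24} states the following. If $U$ is $\alpha$-strongly convex with values in $\R\cup\{+\infty\}$ and $H$ is $M$-Lipschitz, then the law proportional to $e^{-U-H}$ is the image of the standard Gaussian under a map with Lipschitz constant $\alpha^{-1/2}\exp\big(M^2/(2\alpha)+2M/\sqrt\alpha\big)$. Apply this to $\mu:=\pi(\cdot|D)$. The square of the constant is at most $\kappa e^{5\kappa}\le e^{6\kappa}$, so (a) follows from the Gaussian Poincar\'e inequality.

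For (b), let $\mu_0\propto e^{-U}\mathbf 1_D$, and add a constant to $H$ so that $d\mu=e^{-H}d\mu_0$. The same theorem with $M=0$ transfers the Gaussian logarithmic Sobolev inequality to $\mu_0$, giving $\Ent_{\mu_0}(g^2)\le\frac2\alpha\int|\nabla g|^2d\mu_0$. Herbst's argument \citep[Section 5.4]{BGL14} then gives $\log\int e^{\pm H}d\mu_0\le\pm\int H\,d\mu_0+M^2/(2\alpha)$. Adding these two bounds yields $\log\int e^Hd\mu_0\le M^2/\alpha$.

Normalize $\int f^2d\mu=1$ and put $g=fe^{-H/2}$. By the variational formula for entropy,
\[
\Ent_\mu(f^2)=\Ent_{\mu_0}(g^2)+\int Hg^2d\mu_0\le2\Ent_{\mu_0}(g^2)+\frac{M^2}\alpha\le\frac8\alpha\int|\nabla f|^2d\mu+\frac{3M^2}\alpha .
\]
Jensen's inequality gives $\Ent_\mu(f^2)\ge-2\log\int|f|\,d\mu$, and (b) follows.
\end{proof}

The next lemma bounds the flux through $\partial D$ by an interior norm, with no reference to the size or curvature of $\partial D$. The use of a Riesz representative follows the construction of Stein kernels by \citet{CFP19}.

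\begin{lemma}\label{lem:flux}
Let $D$ be smooth, bounded and convex, and let $\e=1-\pi(D)$. Every Lipschitz vector field $s$ on $D$ satisfies
\[
\Big|\int_D\delta s\,d\pi\Big|\le5\sqrt\e\,\|s\|_* .
\]
\end{lemma}
\begin{proof}
Let $z$ denote the identity map. Let $h$ be the vector field, smooth on $\overline D$, that solves componentwise
\[
\delta\nabla h+3h=\nabla V+3z\ \text{ in }D,\qquad\partial_\nu h=0\ \text{ on }\partial D .
\]
We claim that $h$ is $2$-Lipschitz. Fix a unit vector $e$ and put $u=\ip he$ and $P=|\nabla u|^2$. The right-hand side of the equation for $u$ is $4$-Lipschitz, so Bochner's formula gives
\[
-\tfrac12\delta\nabla P=|\nabla^2u|^2+\nabla^2V(\nabla u,\nabla u)-\ip{\nabla u}{\nabla\delta\nabla u}\ge2P-4\sqrt P .
\]
On $\partial D$ the field $\nabla u$ is tangential, and $\partial_\nu P=-2\ip{\nabla u}{\nabla_{\nabla u}\nu}\le0$ by convexity. Multiplying by $(P-4)_+$ and using \eqref{eq:ibp}, we get $\int_D(P-4)_+(2P-4\sqrt P)\,d\pi\le0$. Hence $P\le4$, which proves the claim.

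The field $\rho:=h-z$ is therefore $3$-Lipschitz. The weak form of the equation for $h$ says that
\begin{equation}\label{eq:riesz}
\int_D\delta s\,d\pi=\int_D\big(\ip{\nabla\rho}{\nabla s}+3\ip\rho s\big)\,d\pi\quad\text{for all }s .
\end{equation}
In particular, $E:=\|\nabla\rho\|_2^2+3\|\rho\|_2^2=\int_D\delta\rho\,d\pi$.

The map $T=z-\rho/6$ is injective on $D$. If a matrix $A$ has operator norm at most $\frac12$, then $|\tr A^j|\le2^{2-j}|A|^2$ for $j\ge2$, and so $\log\det(I-A)\ge-\tr A-|A|^2$. Using this, the bound $\nabla^2V\preceq I$ and the inequality $e^t\ge1+t$, we obtain
\begin{align*}
1\ge\pi(TD)&=\int_De^{V-V\circ T}\det(\nabla T)\,d\pi\\
&\ge\int_D\Big(1+\frac{\delta\rho}6-\frac{|\rho|^2/2+|\nabla\rho|^2}{36}\Big)d\pi\ge1-\e+\frac{5E}{36}.
\end{align*}
Thus $E\le36\e/5$. By \eqref{eq:riesz} and the Cauchy--Schwarz inequality, $|\int_D\delta s\,d\pi|\le\sqrt{3E}\,\|s\|_*\le5\sqrt\e\,\|s\|_*$.
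\end{proof}

The following lemma takes the place of log-concavity.

\begin{lemma}\label{lem:harm}
Let $D$ be smooth, bounded and convex, with $\e=1-\pi(D)\le e^{-500\kappa}$. Let $r=\nabla u$ with $u$ smooth on $\overline D$, and suppose that $\delta r$ is constant. Then $\|r\|_2^2\le\frac18\|r\|_*^2$.
\end{lemma}
\begin{proof}
Normalize $\|r\|_*=1$. By Lemma~\ref{lem:func}(a) we may assume $\|u\|_2^2\le e^{6\kappa}$. Since $\delta r$ is constant, Lemma~\ref{lem:flux} gives $\|\delta r\|_1\le5\sqrt\e$. We first show that $\|r\|_1$ is small.

Let $T=\e^{-1/6}$, let $\tau$ be the truncation of $u$ to $[-T,T]$, and put
\[
\theta=\min\{1,T^2/|r|\},\qquad s=\tau\theta r .
\]
The vector $\theta r$ is the projection of $r$ onto the ball of radius $T^2$, so $|\nabla(\theta r)|\le|\nabla r|$. Also $|\nabla\tau|\le|r|$. Hence $\|s\|_*\le T+T^2\le2T^2$. Almost everywhere,
\[
\theta|r|^2\mathbf 1_{\{|u|<T\}}=\tau\theta\,\delta r-\delta s-\tau\ip{\nabla\theta}r,\qquad|\ip{\nabla\theta}r|\le|\nabla r|\,\mathbf 1_{\{|r|>T^2\}} .
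\]
Let $A=\{|u|<T,\ |r|\le T^2\}\subseteq D$. We integrate the identity, using Lemma~\ref{lem:flux} for the second term and $\pi(|r|>T^2)\le T^{-4}$ for the third:
\[
\int_A|r|^2d\pi\le5\sqrt\e\,T+10\sqrt\e\,T^2+T^{-1}\le16\e^{1/6}.
\]
Chebyshev's inequality gives $\pi(D\setminus A)\le(e^{6\kappa}+1)T^{-2}$. Therefore
\[
\|r\|_1^2\le2\int_A|r|^2d\pi+2\pi(D\setminus A)\le36e^{6\kappa}\e^{1/6}.
\]

Suppose now that $\|r\|_2^2>\frac18$. Then $\|\nabla r\|_2^2<7\|r\|_2^2$. Lemma~\ref{lem:func}(b) for $f=|r|$, together with $\pi(D)\ge\frac12$, gives $\|r\|_1^2\ge e^{-59\kappa}/16$. It follows that $\log(1/\e)\le6(65\kappa+\log576)<500\kappa$, a contradiction.
\end{proof}

From now on, $z=(X,Z)$ with $Z=(Y,W)$, and $\Omega:=\{z:X\in K\}$. The last lemma supplies the strict gain. Its proof conditions on a noisy copy of $Z$ to obtain a strongly log-concave law, as in the proximal sampler of \citet{LST21}.

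\begin{lemma}\label{lem:gain}
Let $K$ be a smooth convex body with outer normal $\nu_K$, and let $\e=1-\pi(\Omega)<\e_\kappa$. Let $g:\Omega\to[0,1]$ be Lipschitz, with $g\ge\min\{1,|\ip Y{\nu_K(X)}|\}$ on $\partial\Omega$. Then $\|g\|_*^2\ge404\,\e$, the norm being taken over $\Omega$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be an independent standard Gaussian vector and put $Z'=Z+\Gamma/\sqrt2$. Given $(X,Z')$, the vector $Z$ has density proportional to $\exp(-V(X,Z)-|Z-Z'|^2)$. The Hessian of this potential lies between $I$ and $3I$. By the lower bound, the conditional law has Poincar\'e constant at most $1$. By the upper bound, its conditional density on any line is at most $\sqrt{3/(2\pi)}<\frac34$, and hence so is the density of any one-dimensional marginal.

For $X\in K$ define
\[
G=\bbE[g\,|\,X,Z'],\qquad\sigma^2=\bbE[|\nabla g|^2\,|\,X,Z'] .
\]
For $X\in\partial K$, the density bound gives $G\ge\int_0^{2/3}(1-\frac32t)\,dt=\frac13$. For unit directions $e$ in the variable $X$ and $e'$ in the variable $Z'$,
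\[
\partial_eG=\bbE[\partial_eg]-\Cov(g,\partial_eV),\qquad\partial_{e'}G=2\Cov(g,\ip Z{e'}),
\]
where all moments are conditional on $(X,Z')$. Since $\partial_eV$ is $1$-Lipschitz, the conditional Poincar\'e inequality gives
\[
|\nabla_XG|\le\big(\bbE|\nabla_Xg|^2\big)^{1/2}+\big(\bbE|\nabla_Zg|^2\big)^{1/2}\le\sqrt2\,\sigma,\qquad|\nabla_{Z'}G|\le2\sigma .
\]
As a function of $(X,Z,\Gamma)$, $G$ therefore satisfies $|\nabla G|^2\le2\sigma^2+\frac32\cdot4\sigma^2=8\sigma^2$.

Set $f=\min\{3G,1\}^2$ if $X\in K$, and $f=1$ otherwise. The two definitions agree when $X\in\partial K$, so $f$ is a Lipschitz function of $(X,Z,\Gamma)$ on the whole space. If $\|g\|_*^2<404\,\e$, then its unconditional moments satisfy
\[
\bbE f^2\ge\e,\qquad\bbE f\le\e+9\|g\|_2^2\le3637\,\e,\qquad\bbE|\nabla f|^2\le288\|\nabla g\|_2^2\le288\cdot404\,\e .
\]
Lemma~\ref{lem:func}(b) for the law of $(X,Z,\Gamma)$ then gives
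\[
\log(1/\e)\le2\log3637+(8\cdot288\cdot404+3)\kappa<10^6\kappa,
\]
which contradicts $\e<\e_\kappa$.
\end{proof}

We now compute the second variation by means of a Neumann problem and an integrated Bochner formula. This method is due in related settings to \citet{CFM04} and \citet{KM18}.

\begin{proof}[Proof of Theorem~\ref{thm:shear}]
Let $B(X,Y,W)=(Y,0,0)$ and $w(z)=Bz$. Then $B^2=0$ and $\tr B=0$, and we put $Q:=\delta w=\ip{\nabla V}w$. The shear $I+tB$ preserves volume, so $F(t)=\int_\Omega e^{-V(z-tw)}dz$ and
\begin{equation}\label{eq:F2}
F''(0)=\int_\Omega J\,d\pi,\qquad J:=Q^2-\nabla^2V(w,w).
\end{equation}
Here $J$ grows polynomially and $\pi$ has Gaussian tails. By dominated convergence we may assume that $V$ is smooth and that $K=\{\psi\le0\}$, where $\psi$ is smooth, convex and coercive with $\min\psi<0$.

Let $\chi$ be smooth, convex and nondecreasing, and zero exactly on $(-\infty,0]$. The sets
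\[
D_j=\{\psi(X)+\chi(|Z|^2-j^2)<0\}
\]
are smooth, bounded and convex. They increase to the interior of $\Omega$, and coincide with it where $|Z|\le j$. Fix $j$ so large that $\e_j:=1-\pi(D_j)<\e_\kappa$. Unmarked integrals below are over $D_j$ with respect to $\pi$.

Put $c=\int Q/\pi(D_j)$. By \eqref{eq:ibp}, the Neumann problem
\[
\delta\nabla u=-c\ \text{ in }D_j,\qquad\partial_\nu u=-\ip w\nu\ \text{ on }\partial D_j
\]
satisfies the compatibility condition, so it has a solution that is smooth on $\overline{D_j}$. Let $r=\nabla u$, $R_j=\|r\|_*$ and $v=w+r$. Then $v$ is tangential on $\partial D_j$ and $\delta v=Q-c$.

We evaluate $S:=\int(Q-c)^2=\int\ip v{\nabla\delta v}$ in two ways. Differentiating $Q$ and using $Bv=Br$ gives
\begin{equation}\label{eq:S1}
S=\int\big[\nabla^2V(v,w)+\ip{\nabla V}{Br}\big].
\end{equation}
On the other hand, we have the pointwise identity
\[
\ip v{\nabla\delta v}=\nabla^2V(v,v)+\tr\big((\nabla v)^2\big)+\delta(\nabla_vv).
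\]
The last term integrates to $\int_{\partial D_j}\ip v{\nabla_v\nu}e^{-V}$, which is nonnegative by convexity. Since $\nabla v=B+\nabla r$ with $\nabla r$ symmetric,
\begin{equation}\label{eq:S2}
S\ge\int\big[\nabla^2V(v,v)+2\tr(B\nabla r)+|\nabla r|^2\big].
\end{equation}
Subtract \eqref{eq:S2} from twice \eqref{eq:S1}, and use $\int Q^2=S+c^2\pi(D_j)$. This gives
\begin{equation}\label{eq:key}
\int J\le c^2\pi(D_j)+2\int\delta(Br)-\int\big[\nabla^2V(r,r)+|\nabla r|^2\big].
\end{equation}

Lemma~\ref{lem:flux} applied to $r$ gives $c^2\pi(D_j)\le50\e_jR_j^2\le R_j^2/4$. Applied to $Br$, it bounds the second term of \eqref{eq:key} by $10\sqrt{\e_j}\,R_j\le R_j^2/4+100\e_j$. By $\nabla^2V\succeq-I$ and Lemma~\ref{lem:harm}, the last integral is at least $R_j^2-2\|r\|_2^2\ge\frac34R_j^2$. Hence
\begin{equation}\label{eq:almost}
\int_{D_j}J\,d\pi\le100\e_j-\tfrac14R_j^2 .
\end{equation}

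It remains to bound $R_j$ from below. If $X\in\partial K$ and $|Z|\le j$, the boundary condition gives $|r|\ge|\ip Y{\nu_K(X)}|$. Let $\zeta=\min\{1,(j-|Z|)_+\}$ and define on $\Omega$
\[
g=\zeta\min\{|r|,1\}+1-\zeta .
\]
This function satisfies the hypotheses of Lemma~\ref{lem:gain}, and $\|g\|_*\le R_j+\sqrt{2\,\pi(|Z|>j-1)}$. Thus $\liminf_jR_j^2\ge404\,\e$. Letting $j\to\infty$ in \eqref{eq:almost} gives $F''(0)\le100\e-101\e=-\e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first treat conic constraints, and then homogenize.

\begin{lemma}\label{lem:cone}
Let $\pi\in\cP(\kappa)$, let $K\subseteq\R^d$ be a convex cone, and put $e(y)=\pi(\Xi y\notin K)$. Let $y_0,y_1$ be linearly independent, with $e(y_0)+e(y_1)<\e_\kappa$. For every $y$ on the segment $[y_0,y_1]$,
\[
e(y)\le(1-\vartheta)e(y_0)+\vartheta e(y_1),\qquad\vartheta:=\frac{\angle(y_0,y)}{\angle(y_0,y_1)} .
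\]
\end{lemma}
\begin{proof}
By mollification we may assume that $V$ is smooth. If $\Xi y_0$ and $\Xi y_1$ lie in $K$, so does $\Xi y$. Hence $e\le e(y_0)+e(y_1)<\e_\kappa$ on the segment. As $K$ is a cone, the same holds on the corresponding arc of the unit sphere.

Let $y$ be a point of this arc and $y'$ the unit tangent there. Then $X=\Xi y$ and $Y=\Xi y'$ are part of an orthonormal coordinate system for $\xi$, and $e(y\cos t+y'\sin t)=1-F(\tan t)$ for small $t$. By Theorem~\ref{thm:shear}, the second derivative of $e$ with respect to arc length satisfies
\begin{equation}\label{eq:arc}
e''(y)=-F''(0)\ge e(y).
\end{equation}
So $e$ is convex along the arc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\cC=\bigcap_i\{h_i\le0\}$ is closed and convex. With $P_\lambda=(x_\lambda,\Xi a(x_\lambda))$ we have $\cE(x_\lambda)=\pi(P_\lambda\notin\cC)$. Let $A$ be the $(1+p)\times2$ matrix with columns $(1,x_0)$ and $(1,x_1)$. For $\eta>0$ define
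\[
\widetilde\Xi=\begin{pmatrix}\Gamma_1&\Gamma_2+\eta^{-2}A\\ \Xi&\Gamma_3\end{pmatrix},\qquad y_\lambda=\big(a(x_\lambda),\,\eta(1-\lambda),\,\eta\lambda\big),
\]
where the entries of the $\Gamma_i$ are standard Gaussians, independent of each other and of $\xi$. The law of $(\widetilde\Xi,\omega)$ lies in $\cP(\kappa)$ for every $\eta$. The vectors $y_0,y_1$ are linearly independent, and $y_\lambda=(1-\lambda)y_0+\lambda y_1$. Let $S_\eta$ multiply the first $1+p$ coordinates by $\eta$. Then
\[
S_\eta\widetilde\Xi y_\lambda\to(1,P_\lambda)\quad\text{almost surely as }\eta\to0 .
\]

Let $\cC^\rho$ be the open $\rho$-neighborhood of $\cC$. The set $K=\{(s,P):s>0,\ P/s\in\cC^\rho\}$ is an open convex cone. Put $e_\eta(\lambda)=\bbP(\widetilde\Xi y_\lambda\notin S_\eta^{-1}K)$. By Fatou's lemma, for each $\lambda\in[0,1]$,
\[
\pi\big(P_\lambda\notin\overline{\cC^\rho}\big)\le\liminf_{\eta\to0}e_\eta(\lambda)\le\limsup_{\eta\to0}e_\eta(\lambda)\le\cE(x_\lambda).
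\]
In particular, Lemma~\ref{lem:cone} applies for small $\eta$, and gives
\[
e_\eta(\lambda)\le(1-\vartheta_\eta)e_\eta(0)+\vartheta_\eta e_\eta(1)
\]
with $\vartheta_\eta\in[0,1]$. Letting $\eta\to0$ and then $\rho\to0$ proves $\cE(x_\lambda)\le\max\{\cE(x_0),\cE(x_1)\}$.

If $a\equiv1$, then $y_1-y_0$ is orthogonal to $y_{1/2}$. The signed angle from $y_{1/2}$ to $y_\lambda$ is therefore $\arctan\big(\sqrt2\,\eta(\lambda-\frac12)/|y_{1/2}|\big)$. Hence $\vartheta_\eta\to\lambda$, which proves the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vb}}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to show that $q^*$ lies in $\cP(\kappa)$, or in $\cP(2\kappa^2)$ for the second assertion. We use the standard optimality conditions; see \citet{LMY24} and \citet{OA09}.

Suppose that $M=0$, so $\alpha I\preceq\nabla^2V\preceq LI$. A mean-field minimizer has finite divergence from $\pi$, and hence finite second moments. Its $i$th factor is proportional to $e^{-V_i}$, where $V_i$ is the average of $V$ over the other factors. Both $V_i-\frac\alpha2|\cdot|^2$ and $\frac L2|\cdot|^2-V_i$ are convex, so $q^*\in\cP(\kappa)$. A Gaussian minimizer $\mathcal N(\mu,\Sigma)$ has $\Sigma^{-1}$ equal to $\bbE_{q^*}\nabla^2V$, or to its diagonal part for the diagonal family. Again $q^*\in\cP(\kappa)$.

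For general $M$, the Gaussian condition still gives $\Sigma^{-1}\preceq LI$. Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2$, taken to be a coordinate vector in the diagonal case. Gaussian integration by parts and the decomposition $V=U+H$ give
\[
1=\bbE_{q^*}\big[\ip{\xi-\mu}e\,\partial_eV\big]\ge\alpha\sigma^2-M\sigma\ge\frac{\alpha\sigma^2}2-\frac{M^2}{2\alpha}.
\]
Thus $L\sigma^2\le(L/\alpha)(2+M^2/\alpha)\le2\kappa^2$, and $q^*\in\cP(2\kappa^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bvm}}
\begin{proof}
Let $Q_n(\xi)=V_n(\xi_n)+\frac n2\ip{I_0(\xi-\xi_n)}{\xi-\xi_n}$. Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put
\[
\widetilde V_n=Q_n+\chi\big((\xi-\xi_n)/\rho\big)\,(V_n-Q_n).
\]
Given $\eta>0$, for small $\rho$ and all large $n$ we have $|\nabla^2(V_n-Q_n)|\le n\eta$ on $\{|\xi-\xi_n|\le2\rho\}$. The function $V_n-Q_n$ and its gradient vanish at $\xi_n$. Taylor's formula therefore gives $|\nabla^2(\widetilde V_n-Q_n)|\le c_\chi n\eta$ everywhere, where $c_\chi$ depends only on $\chi$. Fix $\eta$ with $c_\chi\eta\le\lambda_{\min}(I_0)/2$, and then fix $\rho$.

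The law $\widetilde\pi_n$ with density $e^{-\widetilde V_n}/Z_n$ lies in $\cP(3\kappa_0)$. It is strongly log-concave with modulus of order $n$ and mode $\xi_n$, and its log-Hessian is $O(n)$. Hence it also satisfies the tail condition of Assumption~\ref{ass:reg}. On a fixed ball around $\xi_0$ we have $\pi_n=Z_n\widetilde\pi_n$ for large $n$, so $Z_n\to1$.

Let $e_n(y)=\pi_n(\Xi y\notin K)$ and define $\widetilde e_n$ in the same way from $\widetilde\pi_n$. The tail condition makes $Q$ and $J$ integrable under $\pi_n$. Since shears act continuously and isometrically on $L^1(dz)$, the function $F$ for $\pi_n$ is $C^2$ and satisfies \eqref{eq:F2}. Split the integrals into the fixed ball and its complement, and use $|w|\le|\xi|$. This gives
\[
e_n=Z_n\widetilde e_n+o(1),\qquad e_n''=Z_n\widetilde e_n''+o(1)
\]
along great circles, uniformly over the circle and over $K$.

Suppose that $x_0$ and $x_1$ are feasible and some point between them is not. Then $e_n$ has an interior maximum on the arc joining the directions $(x_0,1)$ and $(x_1,1)$. At this point $1-\beta<e_n\le2(1-\beta)$, the second inequality being the union bound. For large $n$ we thus have $\widetilde e_n<\e_{3\kappa_0}$ there, and \eqref{eq:arc} for $\widetilde\pi_n$ gives
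\[
e_n''\ge Z_n\widetilde e_n-o(1)=e_n-o(1)>0 .
\]
This is impossible at an interior maximum. All error terms are uniform, so $n_0$ does not depend on $K$, $x_0$ or $x_1$.
\end{proof}

\end{document}
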